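# Guaranteed Gains over Every Dictionary in Recovery from Compressive Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary fine-tuning improves the Compressed Sensing (CS) recovery of some images considerably and of others hardly at all. This prompts a question: *Can a dictionary be chosen so well that no other decoder beats it on every image?* We show that it cannot. For every spanning dictionary and every sampling ratio below one, averaging the $\ell_1$ recoveries from two slightly rotated copies of the dictionary lowers the mean squared error by a fixed factor on all signals, including exactly sparse ones. For well-conditioned dictionaries of bounded redundancy, a scalar correction of the coefficients achieves, with overwhelming probability, a gain that is independent of the dimension. Finally, among decoders that minimize a smooth, positively curved norm, only weighted least squares admits no such gain. The measurements are Gaussian and noiseless throughout.**

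***Index Terms*—Dictionary learning; basis pursuit; admissibility; compressed sensing.**

## I. Introduction

In block CS, an image block $x\in\mathbb R^n$ is observed through $y=\Phi x\in\mathbb R^m$, where $m<n$. Given a dictionary $D\in\mathbb R^{n\times p}$, it is recovered by basis pursuit:

$$\hat x=D\hat\alpha,\qquad \hat\alpha\in\arg\min_\alpha\|\alpha\|_1\ \ s.t.\ \ \Phi D\alpha=y. \tag{1}$$

Aghagolzadeh and Radha [1] fine-tune an off-the-shelf dictionary on the compressive samples, aiming at a gain in Peak Signal-to-Noise Ratio (PSNR) without assuming an image model. Their reported gains range from $-0.02$ dB to $11.22$ dB.

It is not obvious that any method can promise a gain on every image. If (1) were the posterior mean for some distribution of blocks, then gains on some images would have to be paid for by losses on others. We show that no dictionary is protected in this way.

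### A. Prior art

*1) Admissibility:* An estimator is inadmissible if another has no larger risk anywhere and smaller risk somewhere [2]. In Gaussian denoising, admissible estimators are generalized Bayes and hence analytic [3], which excludes soft thresholding. Many other penalized estimators are posterior means [4]. This theory does not cover noiseless CS, where distinct signals generate mutually singular observations.

*2) Comparisons under a model:* Basis pursuit can lose to least squares on i.i.d. signals [5]. Celentano and Montanari [6] establish asymptotic gaps between convex and Bayesian estimators for given priors. Optimal regularizers for a given model or source are studied in [7], [8]. Averaging sparse estimates is used to approximate posterior means in [9], [10], and the smoothing of hard decisions underlies the analysis of bagging in [11]. To our knowledge, none of these works gives an improvement on (1) at every signal.

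*3) Reduction to denoising:* High-dimensional Lasso estimates behave like proximal denoisers [12]–[14]. Section III-D adapts the Gaussian comparison and strong convexity method of [13]–[15].

### B. Our contributions

*1) Every dictionary can be beaten:* We give an explicit decoder, costing two linear programs, that improves on (1) for all signals. No assumption is made on sparsity, coherence or dimension.

*2) A dimension-free gain:* For orthonormal bases and well-conditioned redundant dictionaries, we obtain a fixed gain on the realized error. The result is uniform in the signal, including signals at the phase transition of (1).

*3) A characterization of least squares:* Among smooth, positively curved norms, the decoders that cannot be beaten in this way are exactly those whose unit ball is an ellipsoid.

### C. Paper organization

Section II defines the problem and two algorithms, which are analyzed in Section III. Section IV treats smooth norms, and Section V concludes.

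### D. Notation

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector in $\mathbb R^n$. The atoms $d_1,\dots,d_p$ of $D$ are assumed to span $\mathbb R^n$. The norm $\|x\|_D=\min\{\|\alpha\|_1:D\alpha=x\}$ has unit ball $K=\mathrm{conv}\{\pm d_i\}$ and dual ball $K^\circ=\{v:\|D^Tv\|_\infty\le1\}$. Positive constants $c,C$ may change between lines.

## II. Problem Statement

### A. Overview of the recovery problem

Let $1\le m<n$, and let $\Phi$ have i.i.d. standard Gaussian entries. Its kernel $L$ is a uniformly distributed subspace. The output $\hat x=\Delta(L,x)$ of (1) is the point of least norm $\|\cdot\|_D$ on $x+L$. Its risk is

$$R(x)=\mathrm E|\hat x-x|^2\le C|x|^2 .$$

A decoder $\tilde x$, computed from $(\Phi,y)$ and possibly randomized, has a *guaranteed gain* if for some $c>0$

$$\mathrm E|\tilde x-x|^2\le(1-c)R(x)\qquad\forall x\in\mathbb R^n. \tag{2}$$

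Summing over blocks, (2) lowers the expected oracle error of [1] by at least $-10\log_{10}(1-c)$ dB on every nonzero image.

### B. De-tuned averaging

**Algorithm 1** (parameter $\epsilon>0$)

1. Draw $W$ uniformly from the Frobenius unit ball of skew-symmetric matrices, and set $U=e^{\epsilon W}$.
2. Solve (1) with the dictionaries $UD$ and $U^TD$, obtaining $\hat x_+$ and $\hat x_-$.
3. Return $\tilde x=(\hat x_++\hat x_-)/2$.

### C. Coefficient correction

**Algorithm 2** (parameters $\beta\in(0,1)$ and a scalar function $\psi$)

1. Compute a solution $\hat\alpha$ of (1) with at most $m$ nonzero entries.
2. Let $s$ be the $\lceil(1-\beta)m\rceil$-th largest magnitude in $\hat\alpha$. If $s=0$, return $\hat x$. Otherwise round $s$ down to an integer power of two.
3. Return $\tilde x=D\big(\hat\alpha+s\,\psi(\hat\alpha/s)\big)$, with $\psi$ applied entrywise.

For $\kappa\ge1$, call $(D,m)$ *$\kappa$-regular* if:

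- the atoms have unit length, and the singular values of $D$ lie in $[1/\kappa,\kappa]$;
- $p\le\kappa m$ and $n-m\ge m/\kappa$;
- $|D\alpha|\ge|\alpha|/\kappa$ whenever $\|\alpha\|_0\le2k$, where $k=(1+1/\kappa)m$.

An orthonormal basis is regular at any fixed sampling ratio in $(0,1)$, with $\kappa$ independent of $n$. The last condition concerns only the dictionary, and its constant may be arbitrarily large.

### D. Remarks on the dictionary

The dictionary must be independent of $\Phi$, but it may be tuned with full knowledge of the image. Neither algorithm uses other blocks or additional measurements.

## III. Mathematical Analysis

### A. Preliminaries

**Problem 1.** *For which dictionaries does a guaranteed gain exist, and can it stay bounded away from zero as the dimension grows?*

**Theorem 1.** *For every $D$ and $m$ there are $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, Algorithm 1 satisfies*

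$$\mathrm E|\tilde x-x|^2\le(1-c\epsilon)R(x)\qquad\forall x\in\mathbb R^n.$$

**Theorem 2.** *For every $\kappa$ there are $\beta,c,C>0$ and an odd, bounded, Lipschitz $\psi$ such that, for every $\kappa$-regular $(D,m)$ and every $x\in\mathbb R^n$, Algorithm 2 satisfies*

$$\Pr\left\{|\tilde x-x|^2\le(1-c)|\hat x-x|^2\right\}\ge1-Ce^{-cm}.$$

The proofs proceed as follows.

- The risk is continuously differentiable, whereas the decoder jumps as $L$ varies. De-tuning therefore costs $o(\epsilon)$, while averaging saves order $\epsilon$.
- The observable scale $s$ is comparable to the unknown error $|\hat x-x|/\sqrt m$.
- In a related denoising problem, each coefficient is a mixture of truncated Gaussians. A single correction handles all such mixtures.

We use Gaussian concentration, the Gaussian Poincaré inequality, and the following form of Gordon's theorem. For compact $Z\not\ni0$, put $\mathrm w(Z)=\mathrm E\max_{z\in Z}\langle g,z\rangle/|z|$. This mean is within $1$ of the corresponding median.

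**Lemma 3.** ([16]; see also [17].) *A uniformly random subspace of codimension $q$ has the following properties for $t>0$, each with probability at least $1-e^{-t^2/2}$.*

*(a) It misses $Z$ if $\mathrm w(Z)\le\sqrt q-1-t$.*

*(b) It meets $Z$ if $Z$ is convex and $\mathrm w(Z)\ge\sqrt q+t$.*

We also use an elementary bound for an $m\times j$ Gaussian matrix with $j\le m$. If $\delta_i$ is the distance from column $i$ to the span of the others, then

$$1/\sigma_{\min}\le\textstyle\sum_i1/\delta_i,\qquad\delta_i^2\sim\chi^2_{m-j+1}. \tag{3}$$

### B. Gain from de-tuning

In this subsection, constants may depend on $D$ and $m$. For a proper face $F$ of $K$, let $V_F$ be its linear span and $T_F$ the span of its differences.

**Lemma 4.** *Almost surely, $\Delta(L,\cdot)$ is single-valued. The risk $R$ is continuously differentiable away from zero.*

*Proof:* Almost surely, every proper face satisfies $L\cap T_F=\{0\}$ or $L+T_F=\mathbb R^n$. Each facet of the quotient polytope $K/L$ has a normal $v\in L^\perp$ with $\max_K\langle v,\cdot\rangle=1$. Let $F$ be the face exposed by $v$. Since $L+T_F\subset v^\perp$, we have $L\cap T_F=\{0\}$ and $\dim F=m-1$.

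On $\mathrm{cone}(F)+L$, the minimizer is therefore unique and is given by the projection $P_F$ onto $V_F$ along $L$. These cones cover $\mathbb R^n$, so $\Delta(L,\cdot)$ is Lipschitz with constant $\Lambda=\max_F\|P_F\|$.

Fix $d\in F$. For any $w$, write $P_Fw=\langle v,w\rangle d+t$ with $t\in T_F$. Then $\Phi t=\Phi(w-\langle v,w\rangle d)$, whence

$$\|P_F\|\le C\big(1+\|\Phi\|/\sigma_{\min}(\Phi|_{T_F})\big).$$

The last term is absent if $m=1$. By (3) with $j=m-1$, the reciprocal singular value has a finite moment of order $3/2$. Hölder's inequality gives $\mathrm E\Lambda<\infty$.

Now fix $x\ne0$. If $\Delta(L,x)$ is in the relative interior of $\mathrm{cone}(F)$, the decoder is linear near $x$. Otherwise $x-\Delta(L,x)$ belongs to one of finitely many fixed subspaces of dimension at most $m$. It also belongs to $L$, so it vanishes almost surely.

In both cases $f_L(x')=|x'-\Delta(L,x')|^2$ is strictly differentiable at $x$:

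$$f_L(x')-f_L(x'')=\langle\nabla f_L(x),x'-x''\rangle+o(|x'-x''|)\quad\text{as }x',x''\to x.$$

Its local Lipschitz constant is at most $C(1+\Lambda)$. By dominated convergence, $R$ is strictly differentiable at every $x\neq0$, and hence is $C^1$ there. ■

**Lemma 5.** *For all small $\epsilon$ and all unit $x$, we have $\mathrm E|\hat x_+-\hat x_-|^2\ge c\epsilon$.*

*Proof:* By homogeneity and compactness, it suffices to work near a positive multiple of any given $x_0\ne0$.

Choose a facet normal with positive inner product with $x_0$. Tilt it slightly to obtain a vector $v$ exposing an $m$-dimensional face $F$. Normalize $v$ and $x_0$ so that $\max_K\langle v,\cdot\rangle=\langle v,x_0\rangle=1$. Put $V=V_F$. Since $v+w\in K^\circ$ for all small $w\perp V$,

$$\|z\|_D\ge\langle v,z\rangle+c_0\,\mathrm{dist}(z,V)\qquad\forall z. \tag{4}$$

On $\mathrm{cone}(F)$ we have $\|z\|_D=\langle v,z\rangle$.

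Take $z_0$ in the relative interior of $F$. Choose an $(n-m)$-dimensional subspace $L_0\subset v^\perp$ that contains $x_0-z_0$ and satisfies $L_0+T_F=v^\perp$. Then $L_0+V=\mathbb R^n$. For $(L,x)$ near $(L_0,x_0)$, the set $(x+L)\cap V$ is thus a line

$$z(L,x)+t\,e(L),\qquad |e(L)|=1,$$

with $z,e$ smooth and $z(L_0,x_0)=z_0$. For some fixed $t_0>0$, the segment $|t|\le t_0$ lies in $\mathrm{cone}(F)$.

Let $z''$ be the orthogonal projection of $z'\in x+L$ onto this line. Transversality gives $|z'-z''|\le C\,\mathrm{dist}(z',V)$. Since $v$ is nearly orthogonal to $L$, (4) yields $\|z'\|_D\ge\langle v,z''\rangle$ in a small enough neighborhood.

Put $\sigma(L)=\langle v,e(L)\rangle$, and let $t^*$ be the coordinate of the projected minimizer. Comparison with the endpoints of the segment gives

$$t^*\sigma(L)\le-t_0|\sigma(L)|.$$

Thus $t^*\le-t_0$ when $\sigma>0$, and $t^*\ge t_0$ when $\sigma<0$. After shrinking the neighborhood, any two outputs with opposite signs of $\sigma$ differ by at least $t_0$.

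We have $\sigma(L_0)=0$. Rotating $e(L_0)$ toward the projection of $v$ onto $V$ preserves $V$ and increases $\sigma$ at a positive rate. Hence $\frac d{dt}\sigma(e^{tW}L)\ge c_1$ for an open set of $W$, all $L$ near $L_0$, and small $t$. The event that such an $L$ satisfies $|\sigma(L)|<c_1\epsilon$ has probability at least $c\epsilon$. On this event, $\sigma(U^TL)<0<\sigma(UL)$. Since

$$\hat x_+=U\Delta(U^TL,U^Tx),\qquad\hat x_-=U^T\Delta(UL,Ux), \tag{5}$$

the two outputs then differ by at least $t_0/2$ for small $\epsilon$. ■

*Proof of Theorem 1:* Let $|x|=1$. By (5), rotation invariance and the parallelogram law,

$$\mathrm E|\tilde x-x|^2=\tfrac12\mathrm E\{R(U^Tx)+R(Ux)\}-\tfrac14\mathrm E|\hat x_+-\hat x_-|^2.$$

By Lemma 4, the first term is $R(x)+o(\epsilon)$ uniformly in $x$. Lemma 5, the bound $R(x)\le C$ and homogeneity finish the proof. ■

### C. Bounds on the scale

For the rest of this section, $(D,m)$ is $\kappa$-regular. The abbreviation w.h.p. means with probability at least $1-Ce^{-cm}$. Constants depend only on $\kappa$ and on parameters that will be fixed in terms of $\kappa$. We may assume that $m$ is large.

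Put $\hat z=\hat x-x$ and $\hat\tau=|\hat z|/\sqrt m$. By Kirszbraun's extension theorem, there is a $\kappa$-Lipschitz map $\mathcal A:\mathbb R^n\to\mathbb R^p$ with $\mathcal A(D\alpha)=\alpha$ whenever $\|\alpha\|_0\le k$. Let $\bar\alpha=\mathcal A(x)$. Note also that $|v|\le\kappa\sqrt p$ on $K^\circ$.

**Lemma 6.** *There are $\beta,b>0$ such that $s\le b\hat\tau$ w.h.p.*

*Proof:* Let $I$ index the $\ell=\lceil(1-2\beta)m\rceil$ largest magnitudes of $\bar\alpha$, and let $\varsigma$ be their signs. We will take $\beta\le1/4$ and $4\kappa^2/b^2\le\beta$.

Since $|\hat\alpha-\bar\alpha|\le\kappa\sqrt m\,\hat\tau$, at most $4\kappa^2m/b^2$ entries of this difference exceed $b\hat\tau/2$ in magnitude. Suppose that $s>b\hat\tau$. Then $|\bar\alpha_i|>b\hat\tau/2$ throughout $I$, and $\hat\alpha_i$ has sign $\varsigma_i$ for all but $4\kappa^2m/b^2$ indices in $I$. By linear programming duality, $L^\perp$ meets the deterministic set

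$$Z=\{v\in K^\circ:|D_I^Tv-\varsigma|\le4\kappa\sqrt m/b\}.$$

Let $P$ project onto the range of $D_I$, and let $v_0$ in that range solve $D_I^Tv_0=\varsigma$. For $v\in Z$,

$$|Pv-v_0|\le4\kappa^2\sqrt m/b,\qquad|v_0|\ge\sqrt\ell/\kappa,\qquad|v|\le\kappa\sqrt p.$$

For large $b$, it follows that $|v-Pv|\le(1-c_1)|v|$, where $c_1>0$ depends only on $\kappa$. Therefore

$$\mathrm w(Z)\le(1-c_1)\sqrt{n-\ell}+2+C\sqrt m/b.$$

Since $n-\ell\le(1+2\beta\kappa)(n-m)$, taking $\beta$ small and then $b$ large makes this at most $\sqrt{n-m}-c\sqrt m$. Apply Lemma 3(a) to $L^\perp$. ■

**Lemma 7.** *For fixed $\epsilon>0$, there is a deterministic set of $O(m^2/\epsilon)$ positive numbers $\tau$ such that, w.h.p., either $\hat\tau=0$ or $\tau\le\hat\tau\le(1+\epsilon)\tau$ for one of them.*

*Proof:* The vector $\hat x$ lies in the span $V_S$ of some set $S$ of $m$ atoms. With $\delta_S=\mathrm{dist}(x,V_S)$,

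$$\delta_S\le|\hat z|\le\big(1+\|\Phi\|/\sigma_{\min}(\Phi|_{V_S})\big)\delta_S.$$

By (3), $\Pr\{\sigma_{\min}\le t\}\le m^2t$. A union bound over at most $2^p$ sets gives $|\hat z|\le e^{Cm}\delta_S$ w.h.p.

Let $e_0=|x-D\bar\alpha|$. Applying $\mathcal A$ to the point of $V_S$ nearest to $x$ gives $|\bar\alpha_{S^c}|\le\kappa\delta_S$ and $e_0\le(1+\kappa^2)\delta_S$. Conversely, $\delta_S\le e_0+\kappa|\bar\alpha_{S^c}|$. Hence $\delta_S$ is within a factor $C\sqrt m$ of one of the $p$ numbers $e_0+|\bar\alpha_i|$. Cover the resulting ranges by geometric grids. ■

### D. Reduction to a denoising problem

For $\theta>0$, let $\Pi$ be the Euclidean projection of $x+g$ onto $\theta K^\circ$. By Moreau's decomposition,

$$z^*:=g-\Pi=\arg\min_z\ \theta\|x+z\|_D+\tfrac12|z-g|^2. \tag{6}$$

Both $\Pi$ and $z^*$ are 1-Lipschitz in $g$.

Call a signed atom $d\in\{\pm d_i\}$ *tight* if $\langle d,\Pi\rangle=\theta$. Let $\mathcal N$ be the cone generated by the tight atoms, and put $r=\dim\mathcal N$. Almost surely, $x+z^*$ is in the relative interior of $\mathcal N$, and the Jacobian of $z^*$ is the orthogonal projection onto its span. Gaussian integration by parts, to first and second order [18], gives

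$$\mathrm Er=\mathrm E\langle g,z^*\rangle,\qquad\mathrm E(\langle g,z^*\rangle-r)^2=\mathrm E|z^*|^2+\mathrm Er. \tag{7}$$

Define

$$q=\langle g,z^*\rangle-\tfrac12|z^*|^2=\tfrac12(|g|^2-|\Pi|^2).$$

**Lemma 8.** *For every small $\rho>0$ there is $\epsilon\in(0,\rho)$ with the following property. For each $x$ there is $\theta$, with $1/(2\kappa^4)\le\theta^2\le2\kappa^3$, such that $2\mathrm Eq=(1+\epsilon)m$ and, for each fixed 1-Lipschitz $f$, w.h.p.*

$$1\le\hat\tau\le1+\epsilon\quad\Longrightarrow\quad|f(\hat z)-\mathrm Ef(z^*)|\le2\rho\sqrt m. \tag{8}$$

*Proof:* Take $\epsilon\le1/(2\kappa)$. By continuity, some $\theta$ satisfies $\mathrm E|\Pi|^2=n-(1+\epsilon)m$. The inequality $|\Pi|\le\theta\kappa\sqrt p$ gives the lower bound on $\theta$. By (7),

$$n-\mathrm Er=\mathrm E\langle g,\Pi\rangle\le\sqrt{n(n-m)},$$

so $\mathrm Er\ge m/2$. The upper bound follows from $\theta^2r\le|D^T\Pi|^2\le\kappa^2|\Pi|^2$.

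Put $M=\mathrm E\|x+z^*\|_D$ and $Z=\{z:\|x+z\|_D\le M+\epsilon m\}$. By concentration, w.h.p.

$$\big|\|x+z^*\|_D-M\big|\le\epsilon m,\qquad(1+\epsilon/2)m\le2q\le(1+2\epsilon)m.$$

On this event $z^*\in Z\setminus\{0\}$ and $\langle g,z^*\rangle\ge\sqrt{2q}\,|z^*|$. So either $0\in Z$, or Lemma 3(b) shows that $L$ meets $Z$ w.h.p. In both cases $\hat z\in Z$, by optimality.

Let $\mathcal B$ consist of the points $z\in Z$ with $1\le|z|/\sqrt m\le1+\epsilon$ and $|f(z)-\mathrm Ef(z^*)|\ge2\rho\sqrt m$. Concentration of $f(z^*)$ gives $\mathrm{dist}(z^*,\mathcal B)\ge\rho\sqrt m$ w.h.p. Strong convexity in (6) then gives, for all $z\in\mathcal B$,

$$\langle g,z\rangle\le2\theta\epsilon m+\tfrac12|z|^2+q-\tfrac12|z-z^*|^2\le(1+C\epsilon-\rho^2/2)m.$$

For small $\epsilon$, we obtain $\mathrm w(\mathcal B)\le(1-\rho^2/4)\sqrt m+1$. By Lemma 3(a), $L$ misses $\mathcal B$ w.h.p. ■

For a tight signed atom $d$, let $t_d=\max\{t\ge0:x+z^*-td\in\mathcal N\}$. For the others, set $t_d=0$. The next lemma requires no orthogonality between atoms.

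**Lemma 9.** *We have $t_d=(\langle g,d\rangle+a_d)_+$, where $a_d\in[-\infty,\infty)$ is independent of $\langle g,d\rangle$. If $t_d>0$, then $-\langle z^*,d\rangle=\theta-\langle g,d\rangle$.*

*Proof:* The projection is characterized by $x+g-\Pi\in\mathcal N$. If $t_d>0$ and $t\ge-t_d$, replacing $g$ by $g+td$ leaves $\Pi$ unchanged and adds $t$ to $t_d$. On each line parallel to $d$, the function $t_d$ therefore has the stated form, with $a_d$ determined by the component of $g$ orthogonal to $d$. The second assertion follows from tightness. ■

The correction comes from the following scalar fact, proved in Appendix A.

**Lemma 10.** *Let $\theta$ and $s$ range over compact intervals in $(0,\infty)$, and let $\zeta>0$. There is an odd, bounded, Lipschitz $\psi_0$ such that, for $\xi\sim N(0,1)$, all these $\theta,s$, and all $a\in[-\infty,\infty)$,*

$$\mathrm E\big\{(\theta-\xi)\,\psi_0((\xi+a)_+/s)\big\}\ge\Pr\{\xi+a>0\}-\zeta.$$

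### E. Combining the estimates

*Proof of Theorem 2:* Take $\beta,b$ from Lemma 6, with $b\ge1$, and set $s_0=\beta/(8\kappa)$. Apply Lemma 10 with $s\in[s_0,2b]$, the range of $\theta$ in Lemma 8, and $\zeta=1/(8\kappa)$. We will use $\psi=\gamma\psi_0$, choosing first $\gamma$ and then $\rho$ small. Constants in $O(\rho)$ do not depend on $\rho$.

On the event of Lemma 6, $\hat\tau=0$ forces $s=0$, so exact recovery is preserved. By Lemma 7 and a union bound, it remains to treat one deterministic interval for $\hat\tau$. Rescale it to $[1,1+\epsilon]$. The permitted values of $s$ still form a fixed geometric sequence of ratio two.

*Number of active atoms.* Apply (8) to $f(z)=|z|$. If $\big|\mathrm E|z^*|-\sqrt m\big|>3\rho\sqrt m$, then w.h.p. $\hat\tau$ is outside this interval. Otherwise $\mathrm E|z^*|^2=(1+O(\rho))m$, and (7) gives

$$\mathrm Er=\mathrm Eq+\tfrac12\mathrm E|z^*|^2=(1+O(\rho))m.$$

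By the Poincaré inequality, $q$ and $|z^*|^2$ have variance $O(m)$. By (7), so does $r$. Thus $\Pr\{r>k\}=O(1/m)$.

When $r\le k$, regularity forces the tight atoms to be independent. Then $x+z^*=\sum_dt_dd$ has exactly $r$ nonzero terms, and their signed coefficients form $\mathcal A(x+z^*)$. In particular,

$$\textstyle\sum_d\Pr\{t_d>0\}\ge(1-O(\rho))m. \tag{9}$$

*Lower bound on $s$.* Let $\chi(t)=\min\{1,(|t|/(2s_0)-1)_+\}$. Lemma 9 gives $\Pr\{0<t_d<4s_0\}\le2s_0$. Hence

$$\mathrm E\textstyle\sum_i\chi(\mathcal A(x+z^*)_i)\ge(1-O(\rho))m-4ps_0\ge(1-\beta/2-O(\rho))m.$$

The sum is $C\sqrt m$-Lipschitz in $z^*$. By (8), more than $(1-\beta)m$ entries of $\hat\alpha$ exceed $2s_0$ in magnitude. Together with Lemma 6, this gives $s\in[s_0,2b]$ w.h.p. Only $O(1)$ permitted values remain, so we may fix one.

*The gain.* Put $\Psi(z)=D\psi_0(\mathcal A(x+z)/s)$. This map is $C$-Lipschitz and satisfies $|\Psi|\le C\sqrt m$. On $\{r\le k\}$, Lemma 9 gives

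$$-\langle z^*,\Psi(z^*)\rangle=\sum_d(\theta-\langle g,d\rangle)\,\psi_0(t_d/s).$$

Both sides have second moment $O(m^2)$, so the event $r>k$ affects their expectations by $O(\sqrt m)$. Condition on $a_d$ in each term, and apply Lemma 10 and (9):

$$-\mathrm E\langle z^*,\Psi(z^*)\rangle\ge(1-O(\rho))m-2p\zeta\ge m/2.$$

For $f(z)=|z+\gamma s\Psi(z)|$ and a small fixed $\gamma$, it follows that

$$\mathrm Ef(z^*)^2\le(1+O(\rho)-\gamma s+C\gamma^2s^2)m\le(1-\gamma s_0/2+O(\rho))m.$$

Finally, $f$ is $C$-Lipschitz and $f(\hat z)=|\tilde x-x|$. Since $|\hat z|^2\ge m$, (8) proves the theorem once $\rho$ is small enough. ■

## IV. Results for Smooth Norms

With infinitely many atoms, any norm can replace $\|\cdot\|_D$, and the jumps behind Theorem 1 may disappear. Call a norm *smooth* if $J=\frac12\|\cdot\|^2$ is $C^\infty$ away from zero and has positive definite Hessian $H_z$ there.

**Theorem 11.** *Let $1\le m<n$. The minimum-norm decoder of a smooth norm admits a guaranteed gain if and only if its unit ball is not an ellipsoid.*

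*Proof:* For the ellipsoid $x^T\Sigma^{-1}x\le1$, the decoder is the posterior mean under $N(0,\Sigma)$. Its Bayes risk is finite and positive, so (2) is impossible. Conversely, suppose that no guaranteed gain exists.

*1) A limiting prior.* Consider continuous corrections $h(L,x)$ that are positively 1-homogeneous in $x$ and depend only on $x+L$. None can make $\mathrm E\langle x-\Delta,h\rangle$ positive on the whole sphere, since $\Delta+\epsilon h$ would then satisfy (2).

By Hahn–Banach separation, some probability measure $\pi$ on the sphere annihilates all these functions. Multiplying $h$ by continuous functions of $L$ shows that $\int\langle x-\Delta,h\rangle\,d\pi=0$ for every $L$.

Let $\mu=t^{-3}dt\,d\pi$ in polar coordinates, and now regard $\Delta$ as a function of $(\Phi,y)$. For $\chi\in C_c^\infty(\mathbb R^m\setminus\{0\})$, the function $y\mapsto\int_0^\infty\chi(ty)t^{-2}dt$ is 1-homogeneous. Therefore, for every full-rank $\Phi$,

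$$\int(x-\Delta(\Phi,\Phi x))\,\chi(\Phi x)\,d\mu(x)=0. \tag{10}$$

*2) The case $m=1$.* Let $\Phi=\phi^T$ and $\Sigma=\int xx^Td\pi$. Linear corrections give $\Sigma\phi=(\phi^T\Sigma\phi)\Delta(\phi^T,1)$. Also $\Delta(\phi^T,1)=\nabla\log\|\phi\|_*$, where $\|\cdot\|_*$ is the dual norm. Thus $\phi^T\Sigma\phi/\|\phi\|_*^2$ is a positive constant, and the unit ball is an ellipsoid. Assume from now on that $m\ge2$.

*3) A compatibility condition.* Let $\nu_\Phi$ be the image of $\mu$ under $\Phi$, restricted to $y\ne0$. The function $\int\chi\,d\nu_\Phi$ is $C^1$ in $\Phi$. Differentiating it and using (10) shows that the vector fields

$$X_{ij}=\partial_{\Phi_{ij}}+\Delta_j\partial_{y_i}$$

satisfy $\iint X_{ij}f\,d\nu_\Phi\,d\Phi=0$ for all test functions $f$. Their commutators then do so as well. (John [19] uses related compatibility conditions for line integrals.)

The optimality equations are $\nabla J(\Delta)=\Phi^T\lambda$ and $\Phi\Delta=y$, with $\lambda=\nabla_yJ(\Delta)$. Let the columns of $B$ be an orthonormal basis of $L$, and put $H=H_\Delta$ and $Q=B(B^THB)^{-1}B^T$. Differentiation gives

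$$X_{ij}\Delta=\lambda_iQe_j,\qquad\partial_y\Delta=H^{-1}\Phi^T(\Phi H^{-1}\Phi^T)^{-1}, \tag{11}$$

and hence

$$[X_{ij},X_{kl}]=Q_{jl}(\lambda_i\partial_{y_k}-\lambda_k\partial_{y_i}).$$

The fields in parentheses are divergence-free and span the tangent spaces to the level sets of $y\mapsto\|\Delta\|$. They therefore annihilate the distribution $Q\nu_\Phi$, for every $\Phi$ by continuity. This distribution is homogeneous of degree $-m-2$, and $\mathbb R^m\setminus\{0\}$ is connected. Thus $\nu_\Phi$ has a density $\nu(\Phi,y)$, and

$$\|\Delta\|^{m+2}\,\nu\,Q=A(\Phi) \tag{12}$$

does not depend on $y$. Testing against $\chi$ shows that $\mathrm{Tr}A$, and hence $\nu$, is $C^1$. We obtain the pointwise equation

$$X_{ij}\nu=-\nu\,\partial_{y_i}\Delta_j. \tag{13}$$

This is a linear differential equation for $\mathrm{Tr}A$ on the connected set of full-rank matrices. Since $\mu\ne0$, it follows that $\nu>0$ everywhere.

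*4) Rigidity.* Fix $\|z\|=1$, and let $T_z=\nabla J(z)^\perp$. If the first row of $\Phi$ is $\nabla J(z)^T$, then $\Delta(\Phi,\Phi z)=z$. The full-rank choices of the other rows form a connected set. Varying these rows and using (11) and (13), we find

$$\nu(\Phi,\Phi z)=c_0(z)\det(\Phi H_z^{-1}\Phi^T)^{-1/2}.$$

Both sides transform alike under invertible row operations, so this holds whenever $L\subset T_z$.

Take $\Phi$ with orthonormal rows, and put $G_z=B^TH_zB$. The determinant above equals $\det G_z/\det H_z$. By (12), for a suitable $c_1(z)>0$, the matrix

$$\det(c_1(z)G_z)^{-1/2}\,(c_1(z)G_z)^{-1}$$

is the same for all such $z$ with $T_z\supset L$. The map $G\mapsto(\det G)^{-1/2}G^{-1}$ is injective on positive definite matrices. Hence $c_1(z)G_z$ is also the same for all these $z$.

Because $m\ge2$, every vector in $T_z\cap T_{z'}$ lies in some $(n-m)$-dimensional $L\subset T_z\cap T_{z'}$. Consequently

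$$\omega(u)=c_1(z)\,u^TH_zu\qquad(u\in T_z)$$

is well defined on $\mathbb R^n$. It is quadratic on every hyperplane. As $n\ge3$, it obeys the parallelogram law and is a positive definite quadratic form.

In the Euclidean structure defined by $\omega$, the second fundamental form of $\{\|z\|=1\}$ is everywhere a multiple of the identity. A compact connected hypersurface with this property is a sphere. The unit ball is therefore an ellipsoid. ■

The contrast also applies to procedures that pool blocks. Weighted least squares remains the posterior mean for an image of independent Gaussian blocks, so no fine-tuning procedure can guarantee a gain over it.

## V. Conclusion

However carefully a dictionary is chosen, its $\ell_1$ decoder can be improved on all images at once, using the same measurements. For regular dictionaries the improvement persists in high dimension, and among smooth norms only ellipsoids escape it.

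We have not estimated the gains numerically, and they may be small. The function $\psi$ is obtained by an existence argument. We leave open the optimal gain, the removal of the sparse conditioning assumption from Theorem 2, and the case of norms that are neither polyhedral nor smooth.

## Appendix A: Existence of the Scalar Correction

*Proof of Lemma 10:* Let $\Omega$ be the compact set of triples $(a,\theta,s)$, with $a\in[-\infty,\infty]$. Consider the linear space of Lipschitz functions $\psi$ on $[0,\infty)$ that vanish at zero and are eventually constant. For each of them,

$$G_\psi(a,\theta,s)=\mathrm E\{(\theta-\xi)\psi((\xi+a)_+/s)\}$$

is continuous on $\Omega$. It equals $0$ at $a=-\infty$ and $\theta\psi(\infty)$ at $a=\infty$.

Let $h=\Pr\{\xi+a>0\}-\zeta$, and suppose that no $\psi$ has $G_\psi>h$ everywhere. Hahn–Banach separation gives a probability measure $\pi$ on $\Omega$ with $\int G_\psi\,d\pi=0$ for all $\psi$, and $\int h\,d\pi\ge0$.

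Let $\varphi$ be the standard normal density. Testing with $\psi$ compactly supported in $(0,\infty)$ shows that

$$w(t)=\int_{\{|a|<\infty\}}(\theta+a-st)\,s\,\varphi(st-a)\,d\pi$$

vanishes for $t>0$. The integrand is entire in $t$ and bounded on compact subsets of $\mathbb C$, uniformly in $(a,\theta,s)$. Hence $w$ is entire and vanishes identically. By Fubini's theorem,

$$0=\int_{\mathbb R}w(t)\,dt=\int_{\{|a|<\infty\}}\theta\,d\pi.$$

So $\pi$ has no mass at finite $a$. Testing with $\psi(\infty)=1$ excludes mass at $a=\infty$. But then $\int h\,d\pi=-\zeta$, a contradiction. The odd extension of a function with $G_\psi>h$ proves the lemma. ■
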